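# A Square-Root Law for Sparse Reward Guidance in Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward guidance steers a discrete diffusion model by evaluating a value function during denoising, and these evaluations can cost more than generation itself. Sparse schedules skip most of them, but do not guarantee accurate samples with finitely many particles. We ask how much guidance accurate sampling requires. Let $T$ be the number of denoising steps, $D$ the KL divergence of the reward-tilted distribution from the pretrained one, and $\eta\le1$ the relative error of the value function. We introduce BRIG, which generates without guidance, locates a faulty step by bisection, and repairs it. With exact values, BRIG returns an *exact* sample using at most $2+7\sqrt{TD}$ guidance queries in expectation, for every model and reward. With inexact values, $\tilde O\big((1+\eta^2D)(\sqrt{TD}+\eta T)\big)$ queries give any fixed accuracy when $D\ge1$. Conversely, for $\log T\lesssim D\le T$, every sampler needs $\tilde\Omega(\sqrt{TD}+\eta T)$ queries. In this range, whenever $\eta^2D=\tilde O(1)$, the optimal number of queries per denoising step is therefore $\tilde\Theta(\sqrt{D/T}+\eta)$. Fixed schedules cannot attain this rate, even when tuned to the task.

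## 1 Introduction

Inference-time alignment aims to sample from a pretrained diffusion model tilted by a reward. The tilt can be applied one denoising step at a time through the value function, which is the expected exponentiated reward of a partial sample. Sequential Monte Carlo (SMC) guidance normally evaluates this function for every particle at every step.

Kim et al. (2026) showed experimentally that much of this work can be skipped. Their method, VISTA, takes a budget of guided steps and places them by minimizing a bound on the deviation from the fully guided path. The bound describes infinitely many particles, and the authors leave finite-particle effects open.

Behind the choice of schedule lies a more basic question: **how small can the guidance budget be if the samples must have the right distribution?** Rejection sampling has a cost independent of $T$, but exponential in $D$. To our knowledge, existing general guarantees that avoid this exponential cost evaluate the value function at least once per step.

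We answer the question with BRIG (Bisect-and-Repair Inference-time Guidance), which decides where to guide after it has seen a trajectory. Our contributions are as follows.

1. **Exact sampling with sublinear guidance.** With exact values, $2+7\sqrt{TD}$ expected queries suffice. The sampler keeps one trajectory and needs no warmup, no knowledge of $D$, and no regularity assumption (Theorem 4.1).

2. **Tolerance to value error at any horizon.** Relative error $\eta\le D^{-1/2}$ adds only $\tilde O(\eta T)$ queries, although the one-step errors may sum to far more than one. Larger errors cost a further factor $1+\eta^2D$ (Theorem 4.2).

3. **Matching lower bounds.** Both $\sqrt{TD}$ and $\eta T$ are necessary, up to logarithms, for arbitrary adaptive samplers (Theorem 5.1).

4. **Separation from fixed schedules.** On some tasks BRIG uses $O(\sqrt{T\log T})$ queries, while every fixed schedule needs $\Omega(T/\log T)$ guided steps or $\Omega(T^2)$ particles (Theorem 5.2).

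## 2 Related Work

**Sparse Guidance.** Guidance has been restricted to an interval (Kynkäänniemi et al., 2024), to prescribed resampling times (Singhal et al., 2025; Gleich and Schmidler, 2026), and to times selected from warmup runs (Kim et al., 2026). These methods choose the times before generating the sample.

**Guarantees for Value-Guided Sampling.** Rohatgi et al. (2025) analyze backtracking with an imperfect value function. Zhu and Lu (2026) study SMC under bounded Bellman error. Golowich et al. (2026) obtain $\tilde O(T^2)$ evaluations for SMC with constant-factor value error and bounded one-step value ratios. Zhu et al. (2026) use as few as two queries per step, with guarantees under spatial regularity. All of these methods query at every step. Our outer particle loop in Section 4.3 follows the SMC with rejection sampling of Golowich et al., applied to random stages in the spirit of multilevel splitting (Kahn and Harris, 1951). Its analysis uses a change of measure familiar from particle MCMC (Andrieu et al., 2010).

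**Speculative Sampling.** Our repair step uses the residual distribution of speculative sampling (Leviathan et al., 2023; Chen et al., 2023). The expected number of rejections in that method is a sum of total variation distances (Yin et al., 2024). Closest to our analysis, Anari et al. (2025) combine recursive halving with Pinsker's inequality to sample in about $\sqrt T$ parallel rounds. These methods still make at least linearly many queries in total. BRIG reduces the total by leaving most steps unverified. Its auxiliary level comes from slice sampling (Neal, 2003), and its alternation of two matchings resembles the involution principle (Garsia and Milne, 1981).

**Table 1.** Guidance cost of one sample, for $D\ge1$. Sparse SMC uses $N$ particles and $T'$ guided steps.

| Method | Value error | Cost | Guarantee |
|---|---|---|---|
| Rejection sampling | values unused | at least $e^D$ | exact |
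| Full guidance | $0$ | $T$ | exact |
| SMC (Golowich et al.) | constant | $\tilde O(T^2)$ | approximate |
| Sparse SMC (Kim et al.) | $0$ | $NT'$ | as $N\to\infty$ |
| **BRIG** | $0$ | $2+7\sqrt{TD}$ | exact |
| **Staged BRIG** | $\eta$ | $\tilde O((1+\eta^2D)(\sqrt{TD}+\eta T))$ | approximate |

## 3 Preliminaries

### 3.1 Reference Process

We index states by the number of completed denoising steps, so $x_0$ is the initial state and $x_T$ is the clean sample. The pretrained model is a Markov chain with kernel $p$ on disjoint finite sets $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_T$. Random initialization counts as the first step. States in $\mathcal X_T$ are *terminal*. Logarithms are natural unless a base is shown, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$.

### 3.2 Reward-Tilted Process

Let $R:\mathcal X_T\to[0,\infty)$ be the exponentiated reward, with $Z=\mathbb E_pR(x_T)>0$. The value function and the tilted kernel are
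$$V(x)=\mathbb E_p[R(x_T)\mid x_t=x],\qquad \pi(x'\mid x)=p(x'\mid x)\frac{V(x')}{V(x)}.$$
Our target is the final marginal $\pi_T=p_TR/Z$. The strength of the tilt is
$$D_\pi=\mathrm{KL}(\pi_T\|p_T)=\mathbb E_\pi\log\frac{V(x_T)}{V(x_0)}\le\log\frac{\max R}{Z}.$$

### 3.3 Guidance Queries

**Definition 3.1.** A function $\hat V$ is **$\eta$-accurate** if $e^{-\eta}V\le\hat V\le e^\eta V$ everywhere and $\hat V=R$ on $\mathcal X_T$. A **guidance query** at $x$ returns $\hat V(x)$, together with $\hat V(x')$ for every $x'$ with $p(x'\mid x)>0$.

A query supplies what is needed for one guided transition. Gradient-based proposals approximate this information. If each step fills one prescribed position from a vocabulary of size $q$, a query amounts to $q+1$ scalar evaluations.

The sampler knows $p$ and $\eta$. It may query any state, and it has no other access to the reward.

**Definition 3.2.** The **guidance complexity** $Q^*(T,D,\eta)$ is the optimal worst-case expected number of queries needed to sample within total variation distance $1/4$ of $\pi_T$. The worst case is over all $T$-step instances with $D_\pi\le D$ and all $\eta$-accurate $\hat V$.

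## 4 BRIG: Bisect-and-Repair Inference-time Guidance

### 4.1 Guidance as level crossing

We describe the method on a block of $\ell$ steps from a state of positive value, relabelled $x_0$. With exact values, the block is the whole trajectory. For a path $\omega=(x_0,\dots,x_\ell)$, put
$$M_t(\omega)=e^{-2\eta t}\,\hat V(x_t)/\hat V(x_0).$$
This is a supermartingale under $p$, because
$$\sum_{x'}p(x'\mid x)\hat V(x')\le e^\eta V(x)\le e^{2\eta}\hat V(x).$$
It is a martingale when $\eta=0$. Let $L=\lceil\log_2\ell\rceil$, and set $M_t=M_\ell$ for $\ell<t\le2^L$.

A level $u>0$ defines bits $b_t=\mathbf 1\{u\le M_t(\omega)\}$.

- The **entries** of $(\omega,u)$ are the steps $t$ with $(b_{t-1},b_t)=(0,1)$, together with the symbol *start* if $b_0=1$.
- The **exits** are the steps with $(b_{t-1},b_t)=(1,0)$, together with the symbol *end* if $b_{2^L}=1$.

One could sample by following a path from an entry to its next exit, and then replacing the exiting step by an entering one. Finding the next exit requires reading every bit along the way. Our main observation is that *any* bijection from entries to exits gives the same output law. We choose one that can be computed by bisection.

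Arrange the dyadic intervals of $[0,2^L]$ in a binary tree, whose leaf $[t-1,t]$ represents step $t$. The **charge** of a node $[a,c]$ is $b_c-b_a$. To *descend* from a node of charge $-1$, repeatedly move to its child of charge $-1$ until reaching a leaf. The **partner** of an entry is defined as follows.

- For *start*, the partner is *end* if $b_{2^L}=1$. Otherwise, descend from the root.
- For a step $t$, climb from its leaf through nodes of charge $+1$. If these include the root, the partner is *end*. Otherwise the climb reaches a node of charge $0$, and we descend from that node's other child.

The partner may lie before the entry, in which case the sampler moves back in time.

### 4.2 Description of the method

Write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

> **Algorithm 1: BRIG on a block**
>
> 1. Draw $\omega\sim p$ and $u\sim\mathrm{Unif}(0,1]$. The current entry is *start*.
> 2. Find the partner of the current entry. If it is *end*, return $\omega$.
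> 3. Otherwise the partner is a step $t$. Query $x_{t-1}$. Let $M(x')$ be the value of $M_t$ when $x_t=x'$, and put
> $$d^\pm=\sum_{x'}p(x'\mid x_{t-1})\,(M(x')-M_{t-1})_\pm .$$
> 4. Replace $x_t$ by $x'$ with probability $p(x'\mid x_{t-1})(M(x')-M_{t-1})_+/d^-$. With the remaining probability $1-d^+/d^-$, fail.
> 5. Draw $u\sim\mathrm{Unif}(M_{t-1},M(x')]$ and redraw the later states from $p$. Make $t$ the current entry and go to line 2.

Lines 3–5 form a *repair*. The supermartingale property gives $d^+\le d^-$, with equality when $\eta=0$. Redrawn states are generated only when they are needed.

Define the total one-step effect of the reward by
$$\Lambda=\sum_{t=0}^{T-1}\mathbb E_\pi\,\mathrm{TV}\big(\pi(\cdot\mid x_t),p(\cdot\mid x_t)\big).$$

**Theorem 4.1.** *Let $\eta=0$ and $\ell=T$. Algorithm 1 halts almost surely and returns a path with law exactly $\pi$. Its expected number of guidance queries is at most*
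$$2+\min\Big\{7\sqrt{TD_\pi},\ \ 2\big(\lceil\log_2T\rceil+1\big)\Lambda\Big\}.$$
*The expected number of repairs is at most $\Lambda\le\sqrt{TD_\pi/2}$, and all other queries use only the scalar $V(x)$. The expected number of pretrained transitions is $O(T\log(2+D_\pi))$.*

The proof is in Appendix A.2. For example, if $T=1000$, $R\le1$ and $Z=0.1$, one exact sample costs at most 338 queries on average. At most 34 of these are repairs.

### 4.3 Inexact values

When $\eta>0$, Algorithm 1 succeeds with probability about $e^{-2\eta\ell}$. We therefore use blocks of length $\ell=\min\{T,\lfloor1/\eta\rfloor\}$, with a possibly shorter last block. There are $K=\lceil T/\ell\rceil$ blocks. Let $\bar p$ be the pretrained kernel between consecutive block boundaries.

Sampling the blocks one after another would incur a value error at all $K$ boundaries. We instead group them into *stages*, which typically last until the value changes by a constant factor. There are only $O(1+D_\pi)$ stages on average, however large $T$ is.

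Fix the boundary state $y$ at which a stage begins, and put $v=\hat V(y)$. A boundary state $z$ is **inside** if it is nonterminal and $e^{-3}v\le\hat V(z)\le e^3v$. Otherwise it is **outside**.

Let $c_0=e^{-5}$. For an inside state $z$, the procedure $\mathrm{Trial}(z)$ runs Algorithm 1 on the next block, whose length we call $\ell'$. If that run succeeds, the trial returns its last state with probability $c_0e^{2\eta\ell'}\hat V(z)/v\le1$. In all other cases the trial fails.

> **Algorithm 2: One attempt at a stage from $y$**
>
> 1. If $y$ is terminal, return $y$ with probability $c_0/2$ and otherwise fail. If it is not, set $z=y$.
> 2. Run $\mathrm{Trial}(z)$. If it returns an outside state, toss a fair coin. On heads, return that state. On tails, run $\mathrm{Trial}(z)$ again, return its result if that is an inside state, and otherwise fail.
> 3. If the first trial did not return an outside state, discard it and draw $z'\sim\bar p(\cdot\mid z)$. Fail if $z'$ is outside. Otherwise set $z=z'$ and go to line 2.

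**Staged BRIG** starts with $N$ particles at $x_0$. Each particle of the next generation is produced independently: choose a uniformly random current particle, run Algorithm 2 from it, and repeat both steps until an attempt succeeds. After $K$ generations every particle is terminal, and we return one uniformly at random.

**Theorem 4.2.** *Let $0\le\eta\le1$, $0<\varepsilon<1$ and $D_\pi\le D$. For a sufficiently large absolute constant $C$, put*
$$\Gamma=1+\sqrt{TD}+\eta T\log(2/\eta),\qquad N=\left\lceil1+C\eta^2(1+D)/\varepsilon^2\right\rceil .$$
*Run Staged BRIG with a limit of $CN\Gamma/\varepsilon$ queries, returning an arbitrary terminal state if the limit is exceeded. Its output is within total variation distance $\varepsilon$ of $\pi_T$.*

Here $\eta\log(2/\eta)$ is read as $0$ at $\eta=0$. The proof is in Appendix A.3.

## 5 Lower Bounds

### 5.1 Arbitrary samplers

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for $T\ge2$, $C\log T\le D\le T$ and $0\le\eta\le1$,*
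$$c\left(\sqrt{\frac{TD}{\log(eT/D)}}+\eta T\right)\le Q^*(T,D,\eta)\le C(1+\eta^2D)\left(\sqrt{TD}+\eta T\log\frac2\eta\right).$$
*The lower bound holds for processes with at most three successors per state. It also holds for masked diffusion with an exact denoiser, unmasking $T$ tokens one at a time in random order, over a sufficiently large vocabulary.*

The upper bound is Theorem 4.2 with $\varepsilon=1/4$. The lower bound is proved in Appendix A.4.

### 5.2 Fixed schedules

A *fixed-schedule sampler* has $N$ particles and a fixed set $\mathcal G$ of guided steps. At a guided step, it may resample the particles and extend them by any rule. At every other step, each particle moves according to $p$. It returns one final particle. This class includes VISTA after schedule selection.

**Theorem 5.2.** *For every sufficiently large $T$, there is an instance with $D_\pi=O(\log T)$ on which every fixed-schedule sampler with total variation error at most $1/4$ has*
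$$|\mathcal G|=\Omega(T/\log T)\qquad\text{or}\qquad N\ge T^2/4.$$
*This holds even with exact values and a schedule chosen with full knowledge of the instance.*

The proof is in Appendix A.5.

### 5.3 Discussion

Theorem 5.1 separates two reasons to guide. The term $\sqrt{TD}$ pays for moving the distribution, and the term $\eta T$ pays for what an imprecise value function can conceal. In the range where the bounds match, a more accurate value model reduces the required guidance proportionally, until $\eta$ reaches about $\sqrt{D/T}$.

Theorem 5.2 identifies a limit of task-specific scheduling. The decisive steps can differ between samples of the same task, and a reused schedule must then cover many of their possible locations.

## 6 Limitations

First, we assume a uniform multiplicative bound on value error. A learned critic or a few rollouts need not satisfy it, and we do not count the cost of obtaining such a value function.

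Second, the bounds leave logarithmic gaps, and we do not determine the complexity when $\eta^2D$ is polynomially large. The lower bound for masked diffusion uses a large vocabulary. Models with more structure may need fewer queries.

Third, this work contains no experiments. The constants in Theorem 4.1 are small, but those in Theorem 4.2 are large and have not been optimized.

## 7 Conclusion

Sparse guidance is compatible with exact sampling. Choosing the guided steps in hindsight reduces the cost from $T$ queries to $O(1+\sqrt{TD})$, which is nearly optimal for $\log T\lesssim D\le T$. For value errors up to $D^{-1/2}$, the optimal cost at fixed accuracy is $\tilde\Theta(\sqrt{TD}+\eta T)$.

# Appendix

## A Theoretical Details

### A.1 Correctness of bisection and repair

**Lemma A.1.** *For each $(\omega,u)$, the partner rule is a bijection from entries to exits. Every node of nonzero charge is visited by the search from exactly one entry.*

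*Proof.* Charges lie in $\{-1,0,1\}$, and a parent's charge is the sum of its children's charges. An internal node of nonzero charge therefore has one child of the same charge and one of charge zero. Hence the nodes of nonzero charge form disjoint vertical chains, one above each entering or exiting leaf.

If the top of a chain is not the root, its parent has charge zero. Its sibling is then the top of a chain of the opposite sign. The rule pairs these two chains and traverses both.

It remains to consider the root and the two symbols.

- If $(b_0,b_{2^L})=(1,1)$, the rule pairs *start* with *end*.
- If it is $(1,0)$, the rule pairs *start* with the root's chain.
- If it is $(0,1)$, the rule pairs the root's chain with *end*.
- If it is $(0,0)$, there is no root chain and neither symbol is present. ∎

**Lemma A.2.** *Algorithm 1 halts almost surely and returns each path $\omega$ with probability $p(\omega)M_\ell(\omega)$. The expected number of visits to $[a,c]$ while it has nonzero charge is at most $\mathbb E_p|M_c-M_a|$. Moreover,*
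$$\mathbb E[\text{repairs}]\le\sum_{t=1}^\ell\mathbb E_p(M_t-M_{t-1})_-,\qquad \mathbb E[\text{queries}]\le2+\sum_{[a,c]}\mathbb E_p|M_c-M_a|,$$
*where the last sum is over all nodes of the tree.*

*Proof.* Give pairs $(\omega,u)$ the measure $\nu=p(\omega)\,du$. Let $\nu^+$ be the product of $\nu$ and counting measure, restricted to triples $(\omega,u,e)$ in which $e$ is an entry. Define $\nu^-$ likewise for exits. Both measures are finite. Split them as
$$\nu^+=\nu_{\rm start}+\nu^+_{\rm step},\qquad \nu^-=\nu_{\rm end}+\nu^-_{\rm step}.$$
By Lemma A.1, the partner map sends $\nu^+$ to $\nu^-$.

We claim that repair sends $\nu^-_{\rm step}$ to $\nu^+_{\rm step}$, with the remaining mass lost to failure. Fix $t$ and a prefix $x_{0:t-1}$. The exits at step $t$ with this prefix have mass $p(x_{0:t-1})d^-$. From each of them, repair produces $(\omega',u',t)$ with density
$$\frac{p(\omega'\mid x_{0:t-1})}{d^-}\,\mathbf 1\{M_{t-1}<u'\le M_t(\omega')\}\,du'.$$
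The product of the mass and this density is $\nu^+_{\rm step}$ on that step and prefix. If $d^-=0$, then $d^+=0$ and both measures vanish there. This proves the claim. The total mass lost is
$$\sum_t\mathbb E_p[M_{t-1}-M_t]=1-\mathbb E_pM_\ell.$$

Let $\alpha_k$ be the subprobability law of the current entry after $k$ successful repairs, so that $\alpha_0=\nu_{\rm start}$. Suppose that $\sum_{j\le k}\alpha_j\le\nu^+$. Applying the partner map and then repair gives $\sum_{1\le j\le k+1}\alpha_j\le\nu^+_{\rm step}$. Adding $\alpha_0$ and using induction, we obtain
$$\sum_{k\ge0}\alpha_k\le\nu^+. \tag{1}$$
The expected occupation measure of exits is consequently at most $\nu^-$. This gives the bound on repairs, and hence almost sure termination.

It also shows that $\omega$ is returned with probability at most $p(\omega)M_\ell(\omega)$, and that failure has probability at most $1-\mathbb E_pM_\ell$. These upper bounds sum to one, so all of them are equalities.

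By (1) and Lemma A.1, the expected number of visits to $[a,c]$ with nonzero charge is at most
$$\nu\{b_a\ne b_c\}=\mathbb E_p|M_c-M_a|.$$
The algorithm begins with queries at $x_0$ and $x_\ell$. After that, each such visit costs at most one query. A climb reads the other endpoint of the parent, a descent reads the midpoint, and an exiting leaf makes the repair query. ∎

### A.2 Query cost

For a block starting at $x_0$, put $W_t=V(x_t)/V(x_0)$, with $W_t=W_\ell$ for $t>\ell$. Let $\kappa(x_0)=\mathbb E_\pi[\log W_\ell\mid x_0]$.

**Lemma A.3.** *The expected number of queries of Algorithm 1 is at most*
$$2+e^{2\eta}\Big(7\sqrt{\ell\,\kappa(x_0)}+8\eta\ell(L+1)\Big).$$

*Proof.* Each $pW_t$ is a probability distribution on paths, and for $a<c$,
$$\mathrm{KL}(pW_c\|pW_a)=\mathbb E_\pi\log(W_c/W_a).$$
Over the $2^j$ nodes at depth $j$, these divergences sum to $\kappa=\kappa(x_0)$. Pinsker's inequality and Cauchy–Schwarz give
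$$\sum_{[a,c]\text{ at depth }j}\mathbb E_p|W_c-W_a|\le\sqrt{2^{j+1}\kappa}. \tag{2}$$
Since $2^L\le2\ell$, the sum over $0\le j\le L$ is at most $2\sqrt{\ell\kappa}/(1-2^{-1/2})\le7\sqrt{\ell\kappa}$.

Write $M_t=f_tW_t$, taking $\hat V/V=1$ where both vanish. Then $f_t\le e^{2\eta}$ and
$$|\log f_c-\log f_a|\le2\eta(c-a)+2\eta\le4\eta(c-a).$$
It follows that
$$|M_c-M_a|\le e^{2\eta}\big(|W_c-W_a|+4\eta(c-a)W_a\big).$$
We have $\mathbb E_pW_a=1$, and the lengths of all nodes sum to at most $2\ell(L+1)$. Now apply Lemma A.2. ∎

*Proof of Theorem 4.1.* Here $M_t=W_t$ and $pM_T=\pi$, so Lemma A.2 gives exactness. Lemma A.3 gives the bound $2+7\sqrt{TD_\pi}$.

By the definition of $\Lambda$,
$$\sum_t\mathbb E_p|W_t-W_{t-1}|=2\Lambda.$$
By the triangle inequality, each depth of the tree contributes at most $2\Lambda$ to the query count. This gives the other query bound. The increments of $W$ have mean zero, so Lemma A.2 bounds the expected repairs by $\Lambda$. Pinsker's inequality and Cauchy–Schwarz over the $T$ steps give $\Lambda\le\sqrt{TD_\pi/2}$.

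The initial path takes $T$ pretrained transitions. Each repair uses the kernel once, and $\Lambda\le T$. Further states are needed only when the search climbs from a left child $[a,c]$, which requires at most $c-a$ new transitions. By Lemma A.2, (2), and $\mathbb E_p|W_c-W_a|\le2$, their expected number is at most
$$2^L\sum_{j=0}^L\min\Big\{2,\sqrt{2^{1-j}D_\pi}\Big\}=O\big(T\log(2+D_\pi)\big).\qquad∎$$

### A.3 Inexact values

All implied constants in this section are absolute, since $\eta\le1$. Let $\gamma(z)\ge1$ be the expected query cost of Algorithm 1 on the block starting at $z$.

Along the boundary states $z_0,\dots,z_K$ of a $\pi$-path, we have $\sum_{k<K}\mathbb E_\pi\kappa(z_k)=D_\pi$. Also $K\le1+2\eta T$ and $K\ell\le2T$. Lemma A.3 and Cauchy–Schwarz therefore give
$$\mathbb E_\pi\sum_{k<K}\gamma(z_k)=O(\Gamma). \tag{3}$$

Fix a stage starting at a nonterminal state $y$ with $v=\hat V(y)>0$. By Lemma A.2, $\mathrm{Trial}(z)$ returns $z'$ with probability
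$$c_0\,\bar p(z'\mid z)\,\hat V(z')/v. \tag{4}$$
Let $\theta(z)$ be its probability of returning an outside state. Using $\hat V(z')\le e^\eta V(z')$ and $V(z)\le e^{\eta+3}v$, we obtain
$$\theta(z)\le\pi(\text{the next boundary state is outside}\mid z). \tag{5}$$

Define the following **stopping rule**. After a move from $z$ to $z'$, stop if $z'$ is outside. If $z'$ is inside, stop with probability $\theta(z)$.

Let $P(y,\cdot)$ and $P^*(y,\cdot)$ be the laws of the stopped state under $p$ and under $\pi$. Both kernels leave terminal states fixed. The likelihood ratio of any path from $y$ to $y'$ is $V(y')/V(y)$, so
$$P^*(y,y')=P(y,y')\,V(y')/V(y),\qquad PV=V. \tag{6}$$

Let $G(y)$ be the expected sum, under $\pi$, of $\gamma(z)$ over the states from which this stage makes a move. Set $G=0$ on terminal states.

**Lemma A.4.** *Algorithm 2 returns $y'$ with probability*
$$\frac{c_0}{2}\,P(y,y')\,\frac{\hat V(y')}{\hat V(y)}.$$
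*It succeeds with probability at least $c_0e^{-2}/2$, and its expected number of queries is $O(G(y))$.*

*Proof.* The terminal case is immediate. Otherwise, the algorithm reaches line 2 along the inside states $y=w_0,\dots,w_k$ with probability
$$\prod_{i<k}(1-\theta(w_i))\,\bar p(w_{i+1}\mid w_i).$$
This is also the probability that the pretrained chain follows those states without stopping.

By (4), from $z=w_k$ the algorithm returns an outside state $z'$ with probability $\frac{c_0}2\bar p(z'\mid z)\hat V(z')/v$. For an inside state $z'$, the probability is $\theta(z)$ times the same expression. The factors $1$ and $\theta(z)$ are exactly the stopping probabilities. Summing over paths proves the formula. The success bound follows from (6) and $\eta$-accuracy.

A visit to $z$ costs $O(\gamma(z))$ queries in expectation. Every inside state has $V(z)/V(y)\ge e^{-5}$. The probability of reaching it without stopping under $p$ is therefore at most $e^5$ times that under $\pi$. This proves the cost bound. ∎

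Let $Y_0=x_0,Y_1,\dots$ be the chain with kernel $P^*$. It is obtained by cutting a $\pi$-path into successive stages. Thus $Y_K\sim\pi_T$, and (3) gives
$$\sum_j\mathbb E\,G(Y_j)=O(\Gamma). \tag{7}$$

**Lemma A.5.** *The expected number of stages satisfies*
$$\sum_{j\ge0}\Pr(Y_j\notin\mathcal X_T)\le2+2eD_\pi.$$

*Proof.* By (5), each move under $\pi$ is at least as likely to stop outside as to stop inside. Each stage therefore ends outside with conditional probability at least $1/2$.

Consider a stage from $y$ to $y'$, and put $s=\log(V(y')/V(y))$. If it ends outside and is not the last stage, then $|s|\ge3-2\eta\ge1$. By (6), $\mathbb E_{P^*}e^{-s}\le1$. The function $s-1+e^{-s}$ is nonnegative, and is at least $1/e$ when $|s|\ge1$. Hence
$$\mathbb E_{P^*}s\ge\mathbb E_{P^*}[s-1+e^{-s}]\ge e^{-1}P^*(|s|\ge1).$$
The expected increments $s$ sum to $D_\pi$. At most $1+eD_\pi$ stages therefore end outside in expectation, and the lemma follows. ∎

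*Proof of Theorem 4.2.* First omit the query limit. Let $y_j^1,\dots,y_j^N$ be generation $j$. By Lemma A.4, the next generation is conditionally i.i.d. with law
$$\mu_j(y')\ \propto\ \sum_iP(y_j^i,y')\,\frac{\hat V(y')}{\hat V(y_j^i)}.$$
All particles have positive value. Put $g=V/\hat V\in[e^{-\eta},e^\eta]$, and define
$$\xi_j=\frac{\sum_ig(y_j^i)\,\delta_{y_j^i}}{\sum_ig(y_j^i)}.$$
Equation (6) gives
$$\frac{\mu_j(y')\,g(y')}{\mu_j(g)}=(\xi_jP^*)(y'). \tag{8}$$

Let $\mathbb P$ be the law of the execution. Define a second law $\tilde{\mathbb P}$ by reweighting the execution of each generation, conditionally on the past, by
$$A_{j+1}=\frac{N^{-1}\sum_ig(y_{j+1}^i)}{\mu_j(g)}.$$
This factor has conditional mean one under $\mathbb P$ and is at most $e^{2\eta}$.

*The output is exact under $\tilde{\mathbb P}$.* The numerator of $A_{j+1}$ cancels the normalization of $\xi_{j+1}$. By (8),
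$$\tilde{\mathbb E}[\xi_{j+1}\mid\text{past}]=\xi_jP^*.$$
Hence $\tilde{\mathbb E}\,\xi_j$ is the law of $Y_j$. Since $g=1$ on terminal states, a uniformly chosen particle of generation $K$ has law $\pi_T$.

*The two laws are close.* We have $|g-1|\le2\eta$ everywhere, and $g=1$ on $\mathcal X_T$. Bounding KL divergence by $\chi^2$ divergence, generation $j+1$ contributes at most
$$\frac{\mathrm{Var}_{\mu_j}(g)}{N\mu_j(g)^2}\le\frac{4e^2\eta^2}{N}\,\mu_j(\mathcal X_T^c)\le\frac{4e^4\eta^2}{N}\,(\xi_jP^*)(\mathcal X_T^c),$$
where the last step uses (8). The chain rule and Lemma A.5 give
$$\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le\frac{4e^4\eta^2(2+2eD)}{N}.$$
For large $C$, Pinsker's inequality yields $\mathrm{TV}(\tilde{\mathbb P},\mathbb P)\le\varepsilon/2$.

*The limit is rarely exceeded.* Given generation $j$, the attempts are i.i.d. under $\mathbb P$ and succeed with probability bounded below by a constant. By Lemma A.4 and Wald's identity, the next generation has expected cost
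$$O\Big(\sum_iG(y_j^i)\Big)=O\big(N\xi_j(G)\big).$$
Reweighting increases this by at most $e^{2\eta}$. By (7), the total expected cost under $\tilde{\mathbb P}$ is $O(N\Gamma)$. For large $C$, Markov's inequality shows that the limit is exceeded with $\tilde{\mathbb P}$-probability at most $\varepsilon/2$.

The output with the limit imposed is a function of the execution. It is within $\varepsilon/2$ of $\pi_T$ under $\tilde{\mathbb P}$, and hence within $\varepsilon$ under $\mathbb P$. ∎

### A.4 Proof of the lower bound in Theorem 5.1

Fix a sampler that meets Definition 3.2 with at most $Q$ expected queries. We stop it if it exceeds $8Q$ queries. On an admissible instance, this has probability at most $1/8$.

**The square-root term.** Choose $\beta\in(0,1/4]$ such that
$$8T\beta^2\big(3+\log(1/\beta)\big)=D.$$
A solution exists by continuity, since $D\le T$. The left side is at most $9T\beta$, so $\beta\ge D/(9T)$. For large $C$, it follows that
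$$\lambda:=T\beta^2\ge\frac{D}{8(3+\log(9T/D))}\ge32. \tag{9}$$

States are strings over $\{0,1,\star\}$. The pretrained model appends independent symbols, with $p(\star)=\beta^2$ and $p(0)=p(1)=(1-\beta^2)/2$.

Give each nonterminal string $w$ an independent hidden type $\tau(w)$. The type is $\star$ with probability $\beta$, and is otherwise a uniform bit. Define
$$\pi(\cdot\mid w)=(1-\beta)\,\mathrm{Unif}\{0,1\}+\beta\,\delta_{\tau(w)},\qquad R=\pi_T/p_T.$$
Then $V(w)=\pi(w)/p(w)$, and the oracle reports it exactly. A string of positive reward can use the symbol $\star$ only at nodes of type $\star$.

*Typical instances are admissible, and their samples contain many stars.* The one-step KL divergence is at most $3\beta^2$ at a node of bit type. It is at most $\beta\log(1/\beta)$ at a node of type $\star$. A $\pi$-path meets a fresh independent type at each step, so
$$\mathbb E_\tau D_\pi\le\lambda\big(3+\log(1/\beta)\big)=D/8.$$
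Thus $D_\pi>D$ with probability at most $1/8$.

Averaged over types, the number of stars in a $\pi$-path is $\mathrm{Bin}(T,\beta^2)$. By Chebyshev's inequality, it is below $\lambda/2$ with probability at most $4/\lambda\le1/8$.

Subtract these two probabilities, the sampling error $1/4$, and the stopping probability $1/8$. With probability at least $1/4$, the stopped sampler outputs a string of positive reward with at least $\lambda/2$ stars.

*Each query discovers few stars.* We answer queries using two operations. *Opening* $w$ reveals $\tau(w)$. *Testing* a bit $a$ at $w$ reveals whether $\tau(w)=a$, which determines $\pi(a\mid w)$.

Walk from the root along the queried string. At an unopened node $w$ with next symbol $a$, test $a$ if it is a bit and the other bit has never been tested there. Otherwise open $w$. Stop if $\pi(a\mid w)=0$, since all requested values are then zero. If the walk reaches the queried string and that string is nonterminal, open it. This determines the whole answer. Process the sampler's output as one more query.

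At most two openings per query reveal a type other than $\star$:

- One can be caused by a second bit at a previously tested node. This happens at most once, because the walk then enters an untouched subtree.
- One can end the walk, either at an invalid symbol $\star$ or at the queried string.

The types remain independent given the history, and at most one bit has been tested at any unopened node. Each opening therefore reveals $\star$ with conditional probability at most
$$\frac{\beta}{\beta+(1-\beta)/2}\le2\beta.$$

Let $S$ be the number of opened nodes of type $\star$. There are at most $S+2(8Q+1)$ openings, so
$$\mathbb ES\le2\beta\big(\mathbb ES+2(8Q+1)\big).$$
Since $\beta\le1/4$, this gives $\mathbb ES\le8\beta(8Q+1)$.

Processing a successful output leaves at least $\lambda/2$ star nodes opened, so $\mathbb ES\ge\lambda/8$. Therefore
$$8Q+1\ge\frac{\lambda}{64\beta}=\frac{\sqrt{T\lambda}}{64}.$$
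For large $C$, the right side is at least $2$. Together with (9), this gives $Q\ge1/8$ and $Q=\Omega\big(\sqrt{TD/\log(eT/D)}\big)$.

**The accuracy term.** Since $Q\ge1/8$, we may assume $\eta T\ge4$. Put $m=\lceil1/\eta\rceil$ and $k=\lfloor T/m\rfloor\ge\eta T/4$.

The pretrained process has a uniform time $s\in\{1,\dots,T+1\}$, which it reveals when that time arrives. Its state at time $t$ is $(t,s)$ if $s\le t$, and $(t,\mathrm{wait})$ otherwise.

Split the first $mk$ times into $m$ runs of length $k$, and secretly mark one uniform time in each run. Let $R=1$ if $s$ is marked, $R=m$ if $s=T+1$, and $R=0$ otherwise. Then $D_\pi\le\log(T+1)\le D$, and $\pi_T$ gives probability $1/2$ to the marked times. Moreover,
$$V(t,\mathrm{wait})=\frac{m+\#\{\text{marks after }t\}}{T+1-t}.$$

Define $\hat V(t,\mathrm{wait})$ by replacing the count of marks with the number of runs that end after $t$. Report all other values exactly. The two counts differ by at most one and agree at $t=T$. Since $1+1/m\le e^\eta$, this oracle is $\eta$-accurate.

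Each query now reveals only whether one particular time is marked. The stopped sampler must output a marked time with probability at least $1/2-1/4-1/8=1/8$.

Fix its randomness, and consider its execution when every answer is "unmarked". It examines at most $8Q+1$ times, including its output. It can succeed only if one of these times is marked, and each is marked with probability at most $1/k$. Hence $8Q+1\ge k/8$. Since $Q\ge1/8$, this gives $Q=\Omega(\eta T)$.

**Masked diffusion.** We embed either construction using secret sharing (Shamir, 1979). Encode states in a sufficiently large finite field, and fix distinct nonzero elements $a_1,\dots,a_T$. Draw a path from $p$. For each $t$, draw an independent uniform polynomial $f_t$ of degree less than $t$ with $f_t(0)=x_t$. Let token $i$ be
$$\big(f_1(a_i),\dots,f_T(a_i)\big).$$
The pretrained distribution is the law of these $T$ tokens, and their reward is $R(x_T)$.

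Any $t$ tokens determine $x_1,\dots,x_t$. Given those states, the tokens are independent of the later states. A sequence with $t$ unmasked tokens therefore has value $V(x_t)$, and we let the oracle report $\hat V(x_t)$. Unmasking one more token determines a successor of $x_t$.

Each query to the masked model can thus be answered by one query to the original process. The divergence $D_\pi$ is unchanged, and decoding a sample cannot increase its total variation error. Both lower bounds transfer. ∎

### A.5 Proof of Theorem 5.2

Put $r=\lceil3\log_2T\rceil$ and $m=\lfloor(T-1)/r\rfloor$. States record their whole history. The first step draws a uniform index $j\in\{1,\dots,m\}$, and every later step appends a fair bit. Split the first $mr$ bits into $m$ runs of length $r$. Let $R$ be the indicator that run $j$ consists entirely of ones. Then $D_\pi=r\log2=O(\log T)$, and $j$ is uniform under $\pi$.

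Suppose $|\mathcal G|\le m/2$. At least half of the runs then contain no guided step. Let $E$ be the event that one of these unguided runs consists entirely of ones. We have $\pi_T(E)\ge1/2$.

In an unguided run, each particle draws $r$ fair bits. Later resampling can copy these bits but cannot change them. A union bound over particles and runs shows that the output lies in $E$ with probability at most
$$Nm2^{-r}\le N/T^2.$$
Total variation error at most $1/4$ therefore forces $N\ge T^2/4$. ∎
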